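# POINT SETS WITH SMALL $b$-ADIC DIAPHONY IN ALL BASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $b$-adic diaphony measures equidistribution through the digits of the points in base $b$, and the constructions known to give it optimal order are tied to that base. We ask whether one point set can serve all bases. In every fixed dimension $d$ and for every $N$, we construct $N$ points whose $b$-adic diaphony is $O((\ln N)^{d/2}/N)$ for every fixed $b\geq2$. For each $b$, as $N\to\infty$ through a set of density one, this is within a factor $2^{d-1}\sqrt6+o(1)$ of the smallest value that any $N$ points can have. We also construct an infinite sequence that has this order in every fixed base, with no loss for $d=1$ and with the loss of a factor $(\ln\ln N)^{3d}$ for $d\geq2$. In the opposite direction, the smaller order $(\ln N)^{(d-1)/2}/N$, achieved by suitable digital nets in their own base, cannot be achieved in two multiplicatively independent bases along any infinite set of values of $N$.

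## 1. Introduction

The $b$-adic diaphony $F_{b,N}$ is a figure of merit for $N$ points in $[0,1)^d$, obtained from the classical diaphony of [21] by using Walsh functions in base $b$. It was defined for $b=2$ in [12] and for general $b$ in [10]. Up to normalization, it is the worst-case error of quasi-Monte Carlo integration in a space of Walsh series [6]. For prime $b$, the quantity $N^2F_{b,N}^2$ is at least of order $(\ln N)^{d-1}$ (see [5]). Suitable digital nets in base $b$ attain this order, and suitable digital sequences in base $b$ have order at most $(\ln N)^d$ (see [7, 9, 15]). For the classical diaphony, which involves no base, sequences of optimal order are given in [14].

Seri [17] studies the $b$-adic diaphony as a test statistic, and in his application he evaluates the same data in four different bases. The deterministic constructions that he compares with random samples, on the other hand, are each tied to one base. This suggests a question that we have not found in the literature: *can one point set be as good, in every base, as the sets designed for that base?*

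The difficulty is that the grids of different bases cut across each other. A box with triadic vertices has no simple description in base 2, so a dyadic net has no reason to treat it better than an arbitrary box. The only earlier bound we know for one set in all bases comes from the discrepancy. If the counting error in every box is at most $D$, then $N^2F_{b,N}^2=O(D^2(\ln N)^d)$ (see Lemma 6.1). This gives $(\ln N)^{3d-2}$ for Hammersley sets [11]. By Roth's theorem [16], no discrepancy bound can give less than $(\ln N)^{2d-1}$ in this way.

We obtain $(\ln N)^d$ in all bases and in every fixed dimension. For a set of values of $N$ of density one, this is optimal even for a single base, and the asymptotic loss is a constant that does not depend on the base. We then treat infinite sequences, for which a power of $\ln\ln N$ remains when $d\geq2$.

The construction starts from the Halton sequence and replaces each term by a packet of $2^d$ points. Some packets can be switched so as to change exactly one coefficient in an expansion that covers most $b$-adic boxes of all small bases. The errors in these coefficients can therefore be corrected independently. The remaining boxes are so rare that a crude bound suffices for them.

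Several ingredients come from elsewhere. The expansion is of the hierarchical kind that underlies Smolyak's sparse grids [18]. The switches are the signed cubes of design theory [8], and reserving room for them in advance is in the spirit of absorption [13]. The crude bound uses the rounding method of [2, 4], with the dyadic decomposition of boxes used in [3]. The one-dimensional sequence uses Tijdeman's theorem [20], and the lower bound for two bases adapts an argument of Stewart [19].

Section 2 recalls the definitions. Section 3 states the lower bounds and Section 4 the main results. Section 5 lists what remains open, and all proofs are collected in Section 6.

## 2. Mathematical preliminaries and definitions

The dimension $d\geq1$ is fixed. We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. Constants implied by $O$ depend only on $d$, and those implied by $O_b$ may also depend on $b$. Points are counted with multiplicity. A *box* is a product $C\subset[0,1)^d$ of intervals $[x_i,y_i)$, and $|C|$ is its volume. For $\mathbf j\in\mathbb N^d$ we put $|\mathbf j|=j_1+\dots+j_d$.

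If $k=\sum_{a\geq0}\kappa_ab^a$ and $x=\sum_{a\geq1}x^{(a)}b^{-a}$, with the terminating expansion when there is a choice, let
$$ {}_b\mathrm{wal}_k(x)=\exp\Big(\frac{2\pi\mathrm i}{b}\sum_{a\geq0}\kappa_ax^{(a+1)}\Big).$$
Let $r_b(0)=1$, and $r_b(k)=b^{-2a}$ for $b^a\leq k<b^{a+1}$. Both definitions are extended to vectors by taking products over the coordinates.

**Definition 2.1.** For an integer $b\geq2$, the *$b$-adic diaphony* $F_{b,N}(\mathcal P_N)\geq0$ of $\mathcal P_N=\{\mathbf x_1,\dots,\mathbf x_N\}$ is given by
$$N^2F_{b,N}^2(\mathcal P_N)=\frac1{(b+1)^d-1}\sum_{\mathbf k\in\mathbb N_0^d\setminus\{\mathbf 0\}}r_b(\mathbf k)\Big|\sum_{s=1}^N{}_b\mathrm{wal}_{\mathbf k}(\mathbf x_s)\Big|^2. \tag{2.1}$$

By the triangle inequality, $NF_{b,N}$ is subadditive under unions of point sets, and it is at most $N$.

For a function $f$, let $\Delta(\mathcal P_N;f)=\sum_sf(\mathbf x_s)-N\int f$. We write $\Delta(\mathcal P_N;C)$ when $f=1_C$. The *$b$-adic boxes of shape* $\mathbf j\in\mathbb N^d$ are the $b^{|\mathbf j|}$ boxes $\prod_i[a_ib^{-j_i},(a_i+1)b^{-j_i})$ with integers $0\leq a_i<b^{j_i}$. Let $V_{b,\mathbf j}$ be the average of $\Delta(\mathcal P_N;C)^2$ over these boxes. We shall work with the formula
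$$N^2F_{b,N}^2(\mathcal P_N)=c_{b,d}\sum_{\mathbf j\in\mathbb N^d}V_{b,\mathbf j},\qquad c_{b,d}=\frac{(b^2-1)^d}{(b+1)^d-1}, \tag{2.2}$$
which is verified in Lemma 6.1. The benchmark in base $b$ is
$$M_b(N)=\inf_{\mathcal P_N}N^2F_{b,N}^2(\mathcal P_N).$$

## 3. Lower bounds

The number of points in a box is an integer, whereas $N|C|$ usually is not. This alone makes $M_b(N)$ depend on the digits of $N$. Let $\psi(\theta)=\{\theta\}(1-\{\theta\})$, where $\{\theta\}$ is the fractional part. Two bases are *multiplicatively independent* if they are not powers of the same integer.

**Theorem 3.1.** *Let $b\geq2$.*

(i) *For every $N$,*
$$M_b(N)\geq c_{b,d}\sum_{m\geq d}\binom{m-1}{d-1}\psi(Nb^{-m}). \tag{3.1}$$

(ii) *There is a set $\mathcal N_b\subset\mathbb N$ of natural density one such that, as $N\to\infty$ in $\mathcal N_b$,*
$$M_b(N)\geq(1-o(1))\frac{c_{b,d}}{6\,d!}(\log_bN)^d.$$

(iii) *If $b$ and $b'$ are multiplicatively independent, there is $c=c(b,b',d)>0$ such that, for all large $N$,*
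$$M_b(N)+M_{b'}(N)\geq c\,(\ln N)^{d-1}\frac{\ln\ln N}{\ln\ln\ln N}.$$

*Remark 3.2.* (a) The term with $2N\leq b^m<2bN$ in (3.1) already has the order $(\ln N)^{d-1}$ of the bound in [5]. By (ii), this order can be attained only for exceptional $N$. By (iii), it cannot be attained in two independent bases at once.

(b) When $d=1$, the points $0,1/N,\dots,(N-1)/N$ give equality in (3.1) for every $b$. The question for point sets therefore concerns $d\geq2$.

## 4. Point sets and sequences for all bases

The main result matches Theorem 3.1 (ii) with sets that do not depend on the base.

**Theorem 4.1.** *For every $N$ there is a set $\mathcal P_N^\star$ of $N$ points in $[0,1)^d$ such that the following statements hold for every fixed $b\geq2$.*

(i) *As $N\to\infty$,*
$$N^2F_{b,N}^2(\mathcal P_N^\star)\leq\frac{4^{d-1}c_{b,d}}{d!}(\log_bN)^d+O_b\big((\ln N)^{d-1}(\ln\ln N)^{6d+1}\big).$$

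(ii) *As $N\to\infty$ in the set $\mathcal N_b$ of density one,*
$$F_{b,N}(\mathcal P_N^\star)\leq\big(2^{d-1}\sqrt6+o(1)\big)\inf_{\mathcal P_N}F_{b,N}(\mathcal P_N).$$

(iii) *When $N$ is a power of $b$, the first term on the right in* (i) *can be omitted.*

The next theorem controls all initial segments of one sequence.

**Theorem 4.2.** (i) *There is a sequence in $[0,1)^d$ whose first $N$ terms satisfy, for every $b\geq2$ and all $N\geq16$,*
$$F_{b,N}=O_b\Big(\frac{(\ln N)^{d/2}(\ln\ln N)^{3d}}N\Big).$$

(ii) *For $d=1$, there is a sequence whose first $N$ terms satisfy $F_{b,N}=O_b(\sqrt{\ln N}/N)$ for every $b\geq2$ and all $N\geq2$.*

*Remark 4.3.* (a) By Theorem 3.1 (ii), the exponent $d/2$ cannot be lowered in any base, and the order in Theorem 4.2 (ii) is optimal.

(b) The proof of Theorem 4.1 gives a geometric statement. Fix $b$ and let $N$ be large. For each shape whose volume is at least a suitable power of $\ln N$ divided by $N$, all but a vanishing proportion of the $b$-adic boxes $C$ of that shape satisfy $|\Delta(\mathcal P_N^\star;C)|\leq2^{d-1}$.

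(c) The results are asymptotic. The corrections act only on boxes that contain a large power of $\ln N$ points, and we claim no gain at practical sample sizes.

## 5. Conclusions

For almost all sample sizes, designing a point set for a particular base improves its diaphony in that base asymptotically by at most a factor depending on the dimension. Three questions remain open. We do not know whether this factor can be replaced by 1 when $d\geq2$. We have not shown that a bounded factor is possible for every $N$. Finally, we do not know whether sequences in dimension $d\geq2$ need any loss of the kind in Theorem 4.2 (i).

## 6. Proofs

**Lemma 6.1.** *Formula (2.2) holds. Moreover, if $m\geq d$ and $b^{m+1}>N$, then*
$$\sum_{|\mathbf j|>m}V_{b,\mathbf j}=O_b\Big(m^{d-1}\big(1+\max_{|\mathbf j|=m}V_{b,\mathbf j}\big)\Big).$$

*Proof of Lemma 6.1.* The Walsh functions with $k_i<b^{j_i}$ for all $i$ form an orthonormal basis of the functions that are constant on the $b$-adic boxes of shape $\mathbf j$. Parseval's identity gives
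$$V_{b,\mathbf j}=b^{-2|\mathbf j|}\sum_{\mathbf k\neq\mathbf 0,\ k_i<b^{j_i}}\Big|\sum_s{}_b\mathrm{wal}_{\mathbf k}(\mathbf x_s)\Big|^2.$$
Since $r_b(k)=(b^2-1)\sum_{j\geq1,\ b^j>k}b^{-2j}$, summation over $\mathbf j$ yields (2.2).

If $|\mathbf j|>m$, choose $\mathbf j'\in\mathbb N^d$ with $\mathbf j'\leq\mathbf j$ and $|\mathbf j'|=m$. The sum of the squared counts does not increase when a partition is refined. Hence
$$V_{b,\mathbf j}\leq b^{m-|\mathbf j|}\big(V_{b,\mathbf j'}+N^2b^{-2m}\big)\leq b^{m-|\mathbf j|}\big(V_{b,\mathbf j'}+b^2\big).$$
There are $\binom{a-1}{d-1}$ shapes with $|\mathbf j|=a$, and the bound follows. □

*Proof of Theorem 3.1.* (i) An integer-valued variable $Y$ with mean $\theta$ satisfies $(Y-\lfloor\theta\rfloor)(Y-\lfloor\theta\rfloor-1)\geq0$, so its variance is at least $\psi(\theta)$. Thus $V_{b,\mathbf j}\geq\psi(Nb^{-|\mathbf j|})$, and we apply (2.2).

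(ii) Let $N$ be uniform on $\{0,\dots,b^L-1\}$. For $m\leq L$, the variable $\psi(Nb^{-m})$ has mean $(1-b^{-2m})/6$ and depends only on the last $m$ digits of $N$. For $m'<m$, replacing the last $m'$ digits by zeros changes it by at most $b^{m'-m}$. Its covariance with $\psi(Nb^{-m'})$ is therefore $O(b^{m'-m})$.

It follows that the sum in (3.1), restricted to $m\leq L$, has mean $L^d/(6\,d!)+O(L^{d-1})$ and variance $O(L^{2d-1})$. By Chebyshev's inequality, it is at least $L^d/(6\,d!)-L^{d-1/3}$ for all but $O(b^LL^{-1/3})$ values of $N$. Let $\mathcal N_b$ consist of the integers that satisfy this inequality with $L$ equal to their number of digits.

(iii) In this part, constants may depend on $b$ and $b'$. We use the following consequence of [1]. Let $\alpha_1,\alpha_2,\alpha_3$ be positive rationals, where the numerator and denominator of $\alpha_i$ are at most $A_i\geq e$. Let $m_1,m_2,m_3$ be integers of absolute value at most $B\geq e$. If $\Lambda=\sum_i m_i\ln\alpha_i\neq0$, then
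$$\ln|\Lambda|\geq-C_0\ln A_1\ln A_2\ln A_3\ln B$$
for an absolute constant $C_0$.

Put $L=\ln N$ and $K=C_1\ln L$, with $C_1$ a large constant. For $T\geq1$ with $KT\leq\sqrt L$, let
$$W_b(T)=\{m:\ e^T\leq Nb^{-m}<e^{KT}\}.$$
Write $\|\cdot\|$ for the distance to the nearest integer. We claim that $\|Nb^{-m}\|\geq1/(2b)$ for some $m\in W_b(T)$, or that the same holds with $b'$ in place of $b$.

Suppose not, and let $m$ and $\underline m$ be the largest and smallest elements of $W_b(T)$. Since $\|b\theta\|=b\|\theta\|$ whenever $\|\theta\|<1/(2b)$, we have $\|Nb^{-m}\|\leq b^{\underline m-m}$. The nearest integer $u$ to $Nb^{-m}$ thus satisfies
$$1\leq u\leq be^T+1,\qquad|N-ub^m|\leq b^{\underline m}\leq bNe^{-KT}.$$
Define $u'$ and $m'$ in the same way for $b'$. Then
$$\Lambda=\ln(u/u')+m\ln b-m'\ln b'=O(e^{-KT}).$$
The vectors of prime exponents of $b$ and $b'$ are linearly independent. Hence $\Lambda=0$ would imply $m=O(T)$, which is impossible because $m\sim L/\ln b$. The quoted bound now gives $\ln|\Lambda|\geq-C_2T\ln L$, with $C_2$ independent of $C_1$. For $C_1>C_2$ and large $N$ this is a contradiction, and the claim follows.

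The choices $T=1,K,K^2,\dots$ give disjoint windows, whose number is of order $\ln L/\ln\ln L$. Each supplies a term of order $L^{d-1}$ to (3.1) in one of the two bases. □

We now prepare the constructions. Let $n$ be a large integer, and put
$$R=\lceil(4d+7)\log_2n\rceil,\qquad\varepsilon=2^{-R},\qquad Q=\{b^j:\ 2\leq b\leq n,\ j\geq0,\ b^j\leq2^n\}.$$
The set $Q$ has at most $n^2$ elements.

A *dyadic interval of level $k$* is an interval $J=(l,l+2^{-k}]\subset(0,1]$ with $l\in2^{-k}\mathbb Z$. Note that it is closed on the right. We write $J_0=(0,1]$, and $\hat J$ for the parent of $J\neq J_0$. Let
$$\mathcal B=\bigcup_{k=0}^{2n}\ \bigcup_{l\in2^{-k}\mathbb Z}\big(l,\ l+4\varepsilon2^{-k}\big],\qquad X=\{i/q:\ q\in Q,\ 1\leq i\leq q\}\setminus\mathcal B.$$
The elements of $X$ are called *nodes*. The *height* of a node $x$ is the least $q\in Q$ with $qx\in\mathbb Z$. We order the nodes by height, breaking ties by position, so that the first node is 1. If a dyadic interval $J$ contains a node, $\rho(J)$ denotes its first node.

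Let $\mathcal J$ consist of $J_0$ and of the dyadic intervals $J\neq J_0$ that contain a node but do not contain $\rho(\hat J)$. Distinct nodes are at least $4^{-n}$ apart, so all members of $\mathcal J$ have level at most $2n$. Define
$$\chi_{J_0}=1_{[0,1)},\qquad\chi_J=1_{[0,\rho(J))}-1_{[0,\rho(\hat J))}\quad(J\in\mathcal J\setminus\{J_0\}).$$
For $\mathbf J=(J_1,\dots,J_d)\in\mathcal J^d$, let $\chi_{\mathbf J}=\bigotimes_i\chi_{J_i}$ and $|\mathbf J|=\prod_i|J_i|$. Up to sign, $\chi_{\mathbf J}$ is the indicator of a box of volume at most $2^d|\mathbf J|$. We write $\mathbf J_0=(J_0,\dots,J_0)$.

For $q\in Q$, call the interval $[(i-1)/q,i/q)$ *regular* if both its endpoints lie in $X\cup\{0\}$ and every $J\in\mathcal J$ containing exactly one of them satisfies
$$\frac{\varepsilon}{2q}\leq|J|\leq\frac1{\varepsilon q}. \tag{6.1}$$
A box is *regular* if all its sides are.

**Lemma 6.2.** (i) *For $x\in X\cup\{0\}$, we have $1_{[0,x)}=\sum_{J\in\mathcal J,\ x\in J}\chi_J$.*

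(ii) *The indicator of a regular box $C$ is a sum of $O(R^d)$ terms $\pm\chi_{\mathbf J}$, each with $|\mathbf J|\geq(\varepsilon/2)^d|C|$.*

(iii) *For every $q\in Q$, the proportion of the intervals $[(i-1)/q,i/q)$ that are not regular is $O(n^2\varepsilon)$.*

*Proof of Lemma 6.2.* (i) The case $x=0$ is trivial. For $x\in X$, let $J^{(k)}$ be the dyadic interval of level $k$ containing $x$. Then $\rho(J^{(0)})=1$ and $\rho(J^{(2n)})=x$. Moreover, $\rho(J^{(k)})\neq\rho(J^{(k-1)})$ precisely when $J^{(k)}\in\mathcal J$. The sum therefore telescopes.

(ii) Subtract the expansions of the two endpoints of a side. By (6.1), the terms that remain occupy $O(R)$ levels, with at most two on each level. Then take the product over the sides.

(iii) We start with a count. For positive integers $q,q'$ and $\delta>0$,
$$\#\Big\{1\leq i\leq q:\ 0<\Big|\frac iq-\frac{i'}{q'}\Big|\leq\delta\text{ for some }i'\in\mathbb Z\Big\}\leq2\delta qq'. \tag{6.2}$$
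Indeed, with $g=\gcd(q,q')$, such an $i$ satisfies $iq'-i'q=ag$ for an integer $a$ with $0<|a|\leq\delta qq'/g$. Each $a$ allows $g$ values of $i$.

An interval can fail to be regular in three ways.

- An endpoint lies in $\mathcal B$. By (6.2) with $q'=2^k$ and $\delta=4\varepsilon2^{-k}$, there are at most $8(2n+1)\varepsilon q$ such endpoints.
- An endpoint $x\in X$ lies in some $J\in\mathcal J$ with $|J|<\varepsilon/(2q)$. Then $\rho(\hat J)$ is a different node, of height at most $q$, within distance $\varepsilon/q$ of $x$. By (6.2), summed over $q'\in Q$ with $q'\leq q$, there are at most $2n^2\varepsilon q$ such endpoints.
- A dyadic interval $J$ with $|J|>1/(\varepsilon q)$ contains exactly one endpoint. Then $[(i-1)/q,i/q)$ contains an endpoint of $J$. Fewer than $\varepsilon q$ points of $[0,1)$ are endpoints of dyadic intervals this long.

Adding the three counts proves the claim. □

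To $J=(l,r]\in\mathcal J$ we attach the *zones*
$$Z_J=\big[l+2\varepsilon|J|,\ l+3\varepsilon|J|\big),\qquad Z_J'=\big[r+3\varepsilon|J|,\ r+4\varepsilon|J|\big),$$
the second only when $J\neq J_0$. In that case $1\notin J$, so all zones lie in $[0,1)$. For $y\in Z_J$, define the signed measure
$$g_{J,y}=\delta_y-\delta_{y+(1+\varepsilon)|J|}\quad(J\neq J_0),\qquad g_{J_0,y}=\delta_y.$$
Note that $y+(1+\varepsilon)|J|\in Z_J'$.

**Lemma 6.3.** *The zones are pairwise disjoint. For $J,J'\in\mathcal J$ and $y\in Z_J$, the integral $\int\chi_{J'}\,\mathrm dg_{J,y}$ equals 1 if $J=J'$, and 0 otherwise.*

*Proof of Lemma 6.3.* Suppose that a zone of $J$, attached to its endpoint $e$, meets a zone of $J'$, attached to its endpoint $e'$. Assume $|J'|\leq|J|$, so that $e$ and $e'$ are multiples of $|J'|$.

If $e'<e$, the second zone ends before $e$, which is impossible. If $e'=e$, the ranges $[2\varepsilon|J|,4\varepsilon|J|)$ and $[2\varepsilon|J'|,4\varepsilon|J'|)$ meet. Then $|J|=|J'|$ and the zones are of the same type, so they are the same zone of the same interval.

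If $e'>e$, then $|J'|\leq e'-e<4\varepsilon|J|$. Thus $e+4\varepsilon|J|$ is also a multiple of $|J'|$, and $J'\subset(e,e+4\varepsilon|J|]\subset\mathcal B$. This is impossible because $J'$ contains a node. Disjointness follows.

Now let $J=(l,r]$ and $x\in X$. Since $x\notin\mathcal B$, a point of $Z_J$ is less than $x$ exactly when $l<x$, and a point of $Z_J'$ is less than $x$ exactly when $r<x$. Hence $g_{J,y}([0,x))=1_J(x)$.

We also need the following observation: if $J\in\mathcal J$ is strictly contained in a dyadic interval $H$, then $\rho(H)\notin J$. Otherwise we would have $\rho(\hat J)=\rho(H)\in J$.

For $J'=J_0$ the integral is $1_J(\rho(J_0))$, and the observation gives the result. For $J'\neq J_0$ the integral is
$$1_J(\rho(J'))-1_J(\rho(\widehat{J'})).$$
This vanishes if $J$ contains $\widehat{J'}$ or is disjoint from it. Otherwise $J$ is strictly contained in $\widehat{J'}$. The observation then shows that the second term is zero, and that the first is 1 exactly when $J=J'$. □

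Let $\tau$ be the measure-preserving involution of $[0,1)$ that exchanges $Z_J$ and $Z_J'$ by translation for every $J\in\mathcal J\setminus\{J_0\}$, and fixes all other points.

Let $(\mathbf h_t)_{t\geq1}$ be the Halton sequence in the first $d$ prime bases $p_1,\dots,p_d$ (see [11]). By the Chinese remainder theorem, it visits a product of $p_i$-adic intervals of lengths $p_i^{-a_i}$ exactly along one residue class modulo $\prod_ip_i^{a_i}$. The *packet* at time $t$ is the set of $2^d$ points with counting measure
$$\pi_t=\bigotimes_{i=1}^d\big(\delta_{h_{t,i}}+\delta_{\tau(h_{t,i})}\big).$$
The point of the next lemma is that its bounds depend on the expected count in the box, and not on the total number of points.

**Lemma 6.4.** *Let $W$ be a set of $T$ consecutive positive integers, let $C$ be a box, and put $v=2+T|C|$. Then*
$$\#\{t\in W:\mathbf h_t\in C\}=T|C|+O\big((\ln v)^d\big), \tag{6.3}$$
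$$\sum_{t\in W}\pi_t(C)=2^dT|C|+O\big((R+\ln v)^{2d}\big). \tag{6.4}$$

*Proof of Lemma 6.4.* If the $i$-th side has length $\ell_i$, choose $a_i$ with $p_i^{-a_i}\leq\ell_i/v<p_i^{1-a_i}$. Round the endpoints of that side inwards, or outwards, to multiples of $p_i^{-a_i}$. This gives boxes $C^-\subset C\subset C^+$ with $T|C^\pm|=T|C|+O(1)$. Each rounded side is a disjoint union of $O(\ln v)$ $p_i$-adic intervals, and each product of such intervals has counting error at most 1. This proves (6.3).

The left side of (6.4) is a sum of $2^d$ counts of Halton points in sets $\prod_iE_i$. Each $E_i$ is a side $I$ of $C$ or its preimage $\tau^{-1}(I)$. We approximate the latter from inside and from outside.

Let $\ell=|I|$, and let $\tau'$ exchange only the zones with $|J|\geq\ell/v$. Then $|\tau-\tau'|\leq2\ell/v$. Let $I^-$ and $I^+$ be obtained by shrinking and enlarging $I$ by $2\ell/v$ at each end, within $[0,1)$. We have
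$$\tau'^{-1}(I^-)\subset\tau^{-1}(I)\subset\tau'^{-1}(I^+).$$
The two outer sets have measure $\ell(1+O(1/v))$, and at most $3\ell$.

The set $\tau'^{-1}(I^\pm)$ differs from $I^\pm$ only inside the exchanged pairs $Z_J\cup Z_J'$ that meet both $I^\pm$ and its complement. For such a pair, an endpoint of $I^\pm$ is within distance $2|J|$ of $J$, so each level has $O(1)$ of them. There are $O(R+\ln v)$ levels with $\ell/v\leq|J|\leq3\ell/\varepsilon$. The zones of longer intervals $J$ are disjoint and longer than $I^\pm$, so at most two of them meet $I^\pm$. Hence $\tau'^{-1}(I^\pm)$ is a disjoint union of $O(R+\ln v)$ intervals.

Consequently, $\prod_iE_i$ lies between two sets of volume $|C|(1+O(1/v))$. Each is a disjoint union of $O((R+\ln v)^d)$ boxes of volume at most $3^d|C|$. Applying (6.3) to these boxes gives (6.4). □

We can now define the switches. For $\mathbf J\in\mathcal J^d\setminus\{\mathbf J_0\}$, call $t$ a *$\mathbf J$-time* if $\mathbf h_t\in\prod_iZ_{J_i}$. This box has volume $\varepsilon^d|\mathbf J|$. By Lemma 6.3, each $t$ is a $\mathbf J$-time for at most one $\mathbf J$. At a $\mathbf J$-time, put
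$$\gamma_t=\bigotimes_{i=1}^dg_{J_i,h_{t,i}}.$$
This signed measure is integer-valued, has total mass zero, and satisfies $|\gamma_t|\leq\pi_t$. For any $\sigma_t\in\{-1,0,1\}$, the measure $\pi_t+\sigma_t\gamma_t$ is therefore again the counting measure of $2^d$ points. Lemma 6.3 gives the property on which the constructions rest:

> **(S)** Replacing $\pi_t$ by $\pi_t+\sigma_t\gamma_t$ at a $\mathbf J$-time changes the sum of $\chi_{\mathbf J}$ over the points by $\sigma_t$. It leaves the sum of every other $\chi_{\mathbf J'}$ unchanged.

Switches may cause large errors in boxes whose vertices are not nodes. The next lemma repairs this. The *cells* are the boxes whose sides are bounded by consecutive elements of $X\cup\{0\}$. Moving points within their cells affects neither the sums of the $\chi_{\mathbf J}$ nor the counts in regular boxes.

**Lemma 6.5.** *Let $\mathbf y_1,\dots,\mathbf y_M\in[0,1)^d$, with $M\leq2^n$. There are points $\mathbf x_s$, each in the cell of $\mathbf y_s$, such that for every $N\leq M$ and every box $C$,*
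$$|\Delta(\mathbf x_1,\dots,\mathbf x_N;C)|\leq2^d\max_{\mathbf a\in X^d}|\Delta(\mathbf y_1,\dots,\mathbf y_N;[\mathbf 0,\mathbf a))|+O(n^{2d+2}).$$

*Proof of Lemma 6.5.* Let $\mu_s$ be the uniform probability measure on the cell of $\mathbf y_s$. The function
$$\mathbf a\mapsto\sum_{s\leq N}\mu_s([\mathbf 0,\mathbf a))-Na_1\cdots a_d$$
is affine in each variable on the closure of each cell. At the vertices of the cells it equals $\Delta(\mathbf y_1,\dots,\mathbf y_N;[\mathbf 0,\mathbf a))$. Its absolute value is thus bounded everywhere by the maximum in the statement.

Divide $[0,1)^d$ into cubes $U$ of side $2^{-n}$, and put $w_{s,U}=\mu_s(U)$. Each row sum $\sum_Uw_{s,U}$ equals 1. A *group* consists of the variables for which $s$ lies in a given dyadic block of $\{1,\dots,2^n\}$ and $U$ lies in a given product of intervals $[a2^{-k},(a+1)2^{-k})$ with $0\leq k\leq n$. Each variable belongs to $K=(n+1)^{d+1}$ groups.

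Call a variable *floating* if it lies in $(0,1)$, and suppose that $f>0$ variables are floating. At most $f/2$ rows contain a floating variable. Fewer than $f/2$ groups contain more than $2K$ floating variables. There is therefore a nonzero direction, involving only floating variables, that preserves the sums of all these rows and groups. Move in that direction until another variable reaches 0 or 1, and repeat.

At the end, each row selects one cube $U$, and $\mu_s(U)>0$. The sum of a group can change only after it has at most $2K$ floating variables, so it changes by at most $2K$ in all. Choose $\mathbf x_s$ in the intersection of the selected cube with the cell of $\mathbf y_s$.

If the coordinates of $\mathbf a$ are multiples of $2^{-n}$, the variables with $s\leq N$ and $U\subset[\mathbf 0,\mathbf a)$ form a disjoint union of at most $K$ groups. The number of points among $\mathbf x_1,\dots,\mathbf x_N$ in $[\mathbf 0,\mathbf a)$ then differs from $\sum_{s\leq N}\mu_s([\mathbf 0,\mathbf a))$ by at most $2K^2$. For general $\mathbf a$, monotonicity adds at most $dN2^{-n}\leq d$ to the counting error. Inclusion and exclusion gives the bound for all boxes. □

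**Lemma 6.6.** *In the setting of Lemma 6.5, let $N\leq M$ be such that*
$$\Delta(\mathbf y_1,\dots,\mathbf y_N;\chi_{\mathbf J})=O(R^{2d})\quad\text{for all }\mathbf J\in\mathcal J^d. \tag{6.5}$$
*Let $b\leq n$ and $b^{|\mathbf j|}\leq2^n$. Then, for the set $\{\mathbf x_1,\dots,\mathbf x_N\}$, the boxes that are not regular contribute $O(1/n)$ to $V_{b,\mathbf j}$, and $V_{b,\mathbf j}=O(R^{6d})$.*

*Proof of Lemma 6.6.* By Lemma 6.2 (i), the indicator of $[\mathbf 0,\mathbf a)$ with $\mathbf a\in X^d$ is a sum of at most $(2n+1)^d$ functions $\chi_{\mathbf J}$. Lemma 6.5 therefore bounds the error in every box by $O(n^dR^{2d}+n^{2d+2})=O(n^{2d+2})$.

All the numbers $b^{j_i}$ lie in $Q$. By Lemma 6.2 (iii), the boxes that are not regular contribute $O(n^2\varepsilon\cdot n^{4d+4})=O(1/n)$. By Lemma 6.2 (ii) and (6.5), the error in a regular box is $O(R^{3d})$. □

*Proof of Theorem 4.1.* We may assume that $N$ is large. Take $n=\lceil\log_2N\rceil$ and $T=\lfloor N/2^d\rfloor$. Let $\mathcal Q$ consist of the packets $\pi_1,\dots,\pi_T$ and of $N-2^dT$ arbitrary further points.

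We first fix the counts that we want. The indicators of the boxes $[\mathbf 0,\mathbf a)$, $\mathbf a\in X^d$, are linearly independent. Define a linear functional $\nu$ on their span by letting $\nu(1_{[\mathbf 0,\mathbf a)})$ be an integer nearest to $Na_1\cdots a_d$. For every box $C$ with vertices in $(X\cup\{0\})^d$,
$$\nu(1_C)\in\mathbb Z,\qquad\big|\nu(1_C)-N|C|\big|\leq2^{d-1}. \tag{6.6}$$

Call $\mathbf J$ *large* if $T|\mathbf J|\geq\varepsilon^{-d-1}$. For large $\mathbf J$, put
$$\xi_{\mathbf J}=\nu(\chi_{\mathbf J})-\sum_{\mathbf y\in\mathcal Q}\chi_{\mathbf J}(\mathbf y).$$
This is an integer, it is $O(n^{2d})$ by (6.4) and (6.6), and it is zero for $\mathbf J=\mathbf J_0$. For every other large $\mathbf J$, (6.3) shows that the number of $\mathbf J$-times up to $T$ is at least
$$T\varepsilon^d|\mathbf J|-O(n^d)\geq n^{4d+7}-O(n^d)>|\xi_{\mathbf J}|.$$
Set $\sigma_t=\operatorname{sign}\xi_{\mathbf J}$ at $|\xi_{\mathbf J}|$ of these times, and make no other switches.

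By (S), the resulting points $\mathbf y_1,\dots,\mathbf y_N$ satisfy
$$\sum_s\chi_{\mathbf J}(\mathbf y_s)=\nu(\chi_{\mathbf J})\quad\text{for every large }\mathbf J. \tag{6.7}$$
Condition (6.5) holds for large $\mathbf J$ by (6.6). For the other $\mathbf J$ the sum is unchanged, and (6.5) follows from (6.4), because $\ln v=O(R)$ there. Let $\mathcal P_N^\star$ be the set given by Lemma 6.5. Its definition involves no particular base.

Now fix $b$, and let $N$ be large enough that $b\leq n$. Let $m_0$ and $m_1$ be the largest integers such that
$$Tb^{-m_0}\geq2^d\varepsilon^{-2d-1},\qquad b^{m_1}\leq2^n.$$
Then $m_0\leq\log_bN$ and $0\leq m_1-m_0=O(R)$.

Let $C$ be a regular $b$-adic box of shape $\mathbf j$, with $|\mathbf j|\leq m_0$. By Lemma 6.2 (ii), its expansion involves only large $\mathbf J$. By (6.7), it contains exactly $\nu(1_C)$ points of $\mathcal P_N^\star$. From (6.6) and Lemma 6.6, we get
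$$V_{b,\mathbf j}\leq4^{d-1}+O(1/n)\qquad(|\mathbf j|\leq m_0). \tag{6.8}$$
There are $\binom{m_0}d\leq(\log_bN)^d/d!$ such shapes.

The $O(n^{d-1}R)$ shapes with $m_0<|\mathbf j|\leq m_1$ contribute $O(n^{d-1}R^{6d+1})$ to $\sum_{\mathbf j}V_{b,\mathbf j}$, by Lemma 6.6. The shapes with $|\mathbf j|>m_1$ contribute $O_b(n^{d-1}R^{6d})$, by Lemma 6.1. Formula (2.2) now gives (i), and (ii) follows from (i) and Theorem 3.1 (ii).

If $N$ is a power of $b$ and $|\mathbf j|\leq m_0$, then $Na_1\cdots a_d$ is an integer at every vertex $\mathbf a$ of a $b$-adic box of shape $\mathbf j$. Hence $\nu(1_C)=N|C|$ for the regular boxes of that shape, and the term $4^{d-1}$ disappears from (6.8). This proves (iii). □

*Proof of Theorem 4.2.* (i) For each large $n$, we first build a block of $2^n$ points from $2^{n-d}$ packets, choosing the switches in order of time. Let $E_{\mathbf J}(t)$ be the value of $\Delta(\,\cdot\,;\chi_{\mathbf J})$ for the first $t$ packets after switching, so that $E_{\mathbf J}(0)=0$. At a $\mathbf J$-time $t$, take
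$$\sigma_t=-\operatorname{sign}E_{\mathbf J}(t-1).$$

We claim that $E_{\mathbf J}(T)=O(R^{2d})$ for all $\mathbf J$ and $T$. For $\mathbf J_0$ the value is zero. For another $\mathbf J$, suppose that $E_{\mathbf J}(T)>0$, the negative case being symmetric. Let $t_0<T$ be the last time with $E_{\mathbf J}(t_0)\leq0$, and put $u=(T-t_0)\varepsilon^d|\mathbf J|$.

By (6.3), the interval $(t_0,T]$ contains $u+O((\ln(2+u))^d)$ $\mathbf J$-times. All of them have $\sigma_t=-1$, except possibly $t_0+1$. By (S), switches at other times do not affect $E_{\mathbf J}$. By (6.4), the packets of this interval, before switching, contribute $O((R+\ln(2+u))^{2d})$. Therefore
$$E_{\mathbf J}(T)\leq O(R^{2d})+O\big((\ln(2+u))^{2d}\big)-u.$$
The sum of the last two terms is bounded above for $u\geq0$, which proves the claim.

List the points packet by packet. An incomplete packet changes the errors by $O(1)$, so (6.5) holds for every $N\leq2^n$. Apply Lemma 6.5. By Lemmas 6.6 and 6.1, every initial segment of the resulting block satisfies
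$$NF_{b,N}=O_b\big(n^{d/2}(\ln n)^{3d}\big) \tag{6.9}$$
once $n$ is large in terms of $b$. The trivial bound $NF_{b,N}\leq2^n$ covers the finitely many other values of $n$.

Concatenate the blocks with $n=2^a$, for $a=a_0,a_0+1,\dots$. If the $N$-th term belongs to block $a>a_0$, then $N>2^{2^{a-1}}$, so $2^a<2\log_2N$. Subadditivity and (6.9) give
$$NF_{b,N}=O_b\Big(\sum_{i\leq a}2^{id/2}i^{3d}\Big)=O_b\big((\ln N)^{d/2}(\ln\ln N)^{3d}\big).$$

(ii) We use the theorem of [20] in the following form. For every finite probability vector $(\lambda_i)$ there is a sequence of labels in which, for all $r$ and $i$, the number of occurrences of $i$ among the first $r$ terms differs from $r\lambda_i$ by at most 1. By prefixing one term, we may prescribe the first label and keep the error at most 2.

For $k\geq0$, let $Y_k$ consist of $0$, $1$ and the fractions $i/c^j\in[0,1]$, where $c\geq2$ and $j\geq1$ are integers with $c^{j+3}\leq2^k$. These finite sets increase with $k$. Each $Y_k$ is a union of equally spaced grids: one with denominator 1, and for each $c$ at most one, with denominator at most $2^k/c^3$. The denominators $q'$ of these grids satisfy
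$$\sum q'=O(2^k),\qquad\sum\sqrt{q'}=O(2^{k/2}). \tag{6.10}$$
The *$k$-cells* are the intervals $[x,y)$ between consecutive elements of $Y_k$.

Feed the indices $1,2,\dots$ into the only 0-cell. Each $k$-cell passes its indices, in order, to the $(k+1)$-cells inside it. It does so according to a sequence of labels as above, with probabilities proportional to length, and it sends the first index to the leftmost cell.

The rank of an index $s$ among the indices of its $k$-cell does not increase with $k$, so it is eventually constant. From then on, $s$ follows the first index of its cell, and hence always goes to the leftmost cell. The cells of $s$ thus have a common point, which we call $x_s$.

Fix $N$. Let $f_k$ be the step function whose value on a $k$-cell $C$ is the number of points among $x_1,\dots,x_N$ in $C$, divided by $|C|$. Then $f_0=N$, and $|f_k-f_{k-1}|\leq2/|C|$ on each $k$-cell $C$.

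Fix $b$ and $j$, and let $K$ be the least integer with $2^K\geq b^{j+3}$. Every $b$-adic interval $I$ of length $b^{-j}$ is a union of $K$-cells. Hence
$$|\Delta(x_1,\dots,x_N;I)|=\Big|\int_I(f_K-f_0)\Big|\leq2\sum_{k=1}^Kw_k(I),\qquad w_k(I)=\sum_{k\text{-cells }C}\frac{|I\cap C|}{|C|}.$$
Let $u_k(I)=\#(Y_k\cap I)$. Since $w_k\leq1+u_k$, we have $w_k^2\leq w_k+4u_k^2$. The sum $\sum_Iw_k(I)$ is the number of $k$-cells, which is $O(2^k)$.

A grid with denominator $q'\leq2^K$ has $O_b(1)$ points in each $I$, and $q'$ points in $[0,1)$. By Minkowski's inequality and (6.10), $\sum_Iu_k(I)^2=O_b(2^k)$. Thus $\sum_Iw_k(I)^2=O_b(2^k)$, and a second application of Minkowski's inequality gives
$$\sum_I\Delta(x_1,\dots,x_N;I)^2=O_b(2^K)=O_b(b^j).$$
This says that $V_{b,j}=O_b(1)$ for all $j$ and $N$. Lemma 6.1 yields $N^2F_{b,N}^2=O_b(\ln N)$. □
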